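# A Short Analysis of Bi-criteria Linear-time Approximation for Generalized k-Mean/Median/Center

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Fiat, Segev and Sharir showed that a simple sampling algorithm fits $n$ points in $\mathbb R^d$ by $\log n\cdot(jk\log\log n)^{O(j)}$ flats of dimension $j$, in time $dn\cdot(jk)^{O(j)}$. Its median, mean and center costs are within factors $2^{j+2}$, $2^{2j+3}$ and $2^{j+1}$ of the best possible with $k$ flats. We give a short, self-contained proof of their theorem, for the same algorithm. The original proof turns an optimal flat toward the sample one dimension at a time, and then charges the errors of each iteration to the next. We choose one sampled simplex of maximum weighted volume, and then count points within a single iteration. The factors improve to $2(j+2)$, $2(j+2)^2$ and $j+2$.

**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Nonnumerical Algorithms and Problems

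**General Terms:** Algorithms, Theory

**Keywords:** Projective clustering, bi-criteria approximation, random sampling, maximum volume

## 1. INTRODUCTION

In *projective clustering*, a set $P$ of $n$ points in $\mathbb R^d$ is to be summarized by $k$ flats of dimension $j$. Each point pays its distance to the nearest flat. The *median*, *mean* and *center* costs are, respectively, the sum of these distances, the sum of their squares, and their maximum.

It is NP-hard to decide whether $k$ lines cover a planar point set [8], so none of these costs can be approximated efficiently for general $k$ unless P=NP. An $(\alpha,\beta)$ *bi-criteria approximation* is therefore allowed to use $\alpha$ flats, and must cost at most $\beta$ times the optimum for $k$ flats.

Feldman, Fiat, Segev and Sharir [3] obtained such an approximation for all $j$, $k$ and $d$, in time linear in $dn$. Their algorithm repeatedly spans flats by sampled points and discards the half of the input closest to these flats. Related schemes for point centers appear in [6, 7, 9]. Feldman and Langberg [4] later obtained $\beta=1+\varepsilon$ from a general framework built on VC-dimension. Their algorithms for this factor are different, and have $\mathrm{poly}(j,1/\varepsilon)$ or more in an exponent of the running time.

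Our result is a simpler proof of the main theorem of [3], with no change to the algorithm. The bounds are compared in Table 1. The proof uses no angles, no induction on the dimension, and no matching of points between iterations.

| Median | Mean | Center | Success probability | Ref. |
|---|---|---|---|---|
| $2^{j+2}$ | $2^{2j+3}$ | $2^{j+1}$ | $1/2$ | [3] |
| $2(j+2)$ | $2(j+2)^2$ | $j+2$ | $0.999$ | $\star$ |

**Table 1:** Guarantees for the algorithm of [3]. The row marked $\star$ is proved here. It implies the first row, since $j+2\le 2^{j+1}$ for every integer $j\ge0$.

The geometric idea comes from column subset selection. Chierichetti et al. [1, Lemma 2 and Theorem 3] divide each column of a low-rank approximation by its error, maximize a determinant, and apply Cramer's rule. Our Lemma 3.2 is an affine version of that argument. They, and later Song, Woodruff and Zhong [10], also combine maximum determinants with uniform sampling, to fit a single subspace of enlarged dimension.

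We add two steps. The first, Lemma 3.1, handles the product of samples used in [3], directly with high probability. It is in the spirit of the sampling lemmas of Clarkson [2] and of Gärtner and Welzl [5]. The second is a count at one distance threshold, which replaces the amortization of [3]. The notion of a bad point is taken from [3], and comparisons between discarded distances and quantiles of optimal distances already occur in [9]. None of these results is used without proof.

### 1.1 Some implications of the proof

We bound the number of points beyond every distance threshold. Hence the same algorithm approximates the sum of $z$-th powers of the distances within a factor $2(j+2)^z$, for any given $z>0$. The matching statement of [3, Theorem 2.2] is no longer needed, but it also follows; see the remark at the end of Section 3.

## 2. RESULTS

### 2.1 Informal overview

Fix an optimal solution and one of its flats, $f$. Give each $(j+1)$-tuple of input points a score: the volume of its projection onto $f$, divided by the product of the distances of its points from $f$. The score is used only in the analysis.

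- Only a few points can raise the score of the best sampled tuple by replacing one of its entries. This holds for any score.
- Every other point is at most $j+2$ times farther from the flat of that tuple than from $f$. The reason is that barycentric coordinates are ratios of volumes.
- Consider the first iteration that discards a point far from the output. At least half of the points in that iteration are far from its flats, and at most a quarter are exceptions. So at least half of the far points are also far from the optimal solution.

### 2.2 The Algorithm

**Flats.** A *$j$-flat* is an affine subspace of dimension $j$. For a tuple $X$ of $j+1$ points, $\operatorname{aff}X$ is its affine hull, and $\operatorname{flat}(X)$ is any $j$-flat containing $\operatorname{aff}X$. The family $\mathbb F(k,j,d)$ consists of the nonempty sets of at most $k$ flats in $\mathbb R^d$ whose dimensions are at most $j$.

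**Distances.** We write $\operatorname{dist}(p,F)$ for the Euclidean distance from $p$ to the union of the flats in $F$.

**Parameters.** Logarithms are to base 2, and in asymptotic bounds they are taken to be at least 1. Put
$$K=k(j+1),\qquad \tau_t=\min\{t,\log\log n\},\qquad s_t=\lceil 32K(2+\log K+\tau_t)\rceil .$$

> **Algorithm** Approx-k-j-Flats$(P,k,j)$
>
> 1. Let $Q_1=P$.
> 2. For $t=1,2,\dots$, as long as $|Q_t|\ge 32K$:
>    - Draw independent samples $S_0,\dots,S_j$, each consisting of $s_t$ independent uniform points of $Q_t$.
>    - Let $F_t=\{\operatorname{flat}(X): X\in S_0\times\dots\times S_j\}$.
>    - Obtain $Q_{t+1}$ from $Q_t$ by discarding the $\lceil |Q_t|/2\rceil$ points nearest to $F_t$, with any rule for ties.
> 3. With $T$ the number of iterations performed, return $F=F_1\cup\dots\cup F_T\cup\{\operatorname{flat}(X):X\in Q_{T+1}^{\,j+1}\}$.

**Figure 1:** The algorithm of [3], with its sets indexed by iteration.

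The sizes $|Q_t|\le n/2^{t-1}$ and the number $T\le\log n$ do not depend on the random choices.

**THEOREM 2.1.** *Let $P\subset\mathbb R^d$ have $n$ points, and let $k\ge1$ and $0\le j\le d-1$ be integers. With probability at least $0.999$, the output $F$ of* Approx-k-j-Flats$(P,k,j)$ *satisfies all three inequalities*
$$
\begin{aligned}
\sum_{p\in P}\operatorname{dist}(p,F)&\le 2(j+2)\min_{F^*\in\mathbb F(k,j,d)}\sum_{p\in P}\operatorname{dist}(p,F^*),\\
\sum_{p\in P}\operatorname{dist}(p,F)^2&\le 2(j+2)^2\min_{F^*\in\mathbb F(k,j,d)}\sum_{p\in P}\operatorname{dist}(p,F^*)^2,\\
\max_{p\in P}\operatorname{dist}(p,F)&\le (j+2)\min_{F^*\in\mathbb F(k,j,d)}\max_{p\in P}\operatorname{dist}(p,F^*).
\end{aligned}
$$
*The output always has $\log n\cdot(2K\log\log n)^{O(j+1)}$ flats, and is computed in time $dn\cdot(2K)^{O(j+1)}$.*

For $j\ge1$ the last two bounds are, up to constant factors, the bounds $\log n\cdot(jk\log\log n)^{O(j)}$ and $dn\cdot(jk)^{O(j)}$ of [3]. The form above is also meaningful for $j=0$.

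**PROOF.** The three inequalities come from the following statement, which is proved in Section 3.

**THEOREM 2.2.** *Fix $F^*\in\mathbb F(k,j,d)$ and $c\ge j+2$. For $r\ge0$ let*
$$D(r)=\{p\in P:\operatorname{dist}(p,F)>cr\},\qquad D^*(r)=\{p\in P:\operatorname{dist}(p,F^*)>r\}.$$
*With probability at least $1-2^{-15}$, we have $|D(r)|\le 2|D^*(r)|$ for all $r\ge0$.*

Take $c=j+2$ and suppose that this conclusion holds. For every $z>0$,
$$
\sum_{p\in P}\Big(\frac{\operatorname{dist}(p,F)}{c}\Big)^z
=\int_0^\infty zr^{z-1}|D(r)|\,dr
\le 2\int_0^\infty zr^{z-1}|D^*(r)|\,dr
=2\sum_{p\in P}\operatorname{dist}(p,F^*)^z .
$$
The choices $z=1,2$ give the median and mean bounds relative to $F^*$. For $r=\max_p\operatorname{dist}(p,F^*)$ the set $D^*(r)$ is empty, so $D(r)$ is empty too, which is the center bound. Apply this to an optimal $F^*$ for each of the three costs. The total failure probability is at most $3\cdot2^{-15}<0.001$.

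For the size, note that $s_t\le100K^2\tau_t$ in every iteration. Hence
$$|F|\le \log n\cdot(100K^2\log\log n)^{j+1}+(32K)^{j+1}.$$

For the time, an orthonormal basis of a flat takes $O(dK^2)$ operations, after which each distance to the flat takes $O(dK)$. With linear-time selection, iteration $t$ takes $O(dK^2|Q_t|s_t^{j+1})$. The loop therefore takes
$$O\Big(dnK^2(100K^2)^{j+1}\sum_{t\ge1}\frac{t^{j+1}}{2^t}\Big)=O\big(dnK^2(200K^3)^{j+1}\big),$$
because $t^{j+1}\le(2j+2)^{j+1}e^{t/2}$ and $\sqrt e<2$. This also bounds the time of Step 3. □

## 3. PROOF OF THEOREM 2.2

Lemma 3.1 shows that the best sampled tuple can rarely be improved, and involves no geometry. Lemma 3.2 supplies the score, and involves no probability. Lemma 3.3 applies both to one iteration, and a count then finishes the proof.

A *score* on a finite set $Q$ is a function $\sigma:Q^{j+1}\to\mathbb R$. For $X=(x_0,\dots,x_j)$, let $X[i\leftarrow q]$ denote $X$ with $x_i$ replaced by $q$. A point $q\in Q$ *improves* $X$ if $\sigma(X[i\leftarrow q])>\sigma(X)$ for some $i$.

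**LEMMA 3.1.** *Let $\sigma$ be a score on $Q$, and let $0<\varepsilon<1$. Draw independent samples $S_0,\dots,S_j$, each of $s$ independent uniform points of $Q$. Let $X$ maximize $\sigma$ on $S_0\times\dots\times S_j$. With probability at least $1-(j+1)e^{-\varepsilon s}$, at most $(j+1)\varepsilon|Q|$ points improve $X$.*

**PROOF.** Fix $i$ and condition on all the samples except $S_i$. For $q\in Q$, let $g(q)$ be the largest score of a tuple that has $q$ in position $i$ and a point of $S_l$ in each position $l\ne i$. The function $g$ does not depend on $S_i$, and
$$\sigma(X[i\leftarrow q])\le g(q),\qquad \sigma(X)=\max_{x\in S_i}g(x).$$
List $Q$ in order of decreasing $g$. With probability at least $1-(1-\varepsilon)^s\ge1-e^{-\varepsilon s}$, the sample $S_i$ contains a point $x$ among the first $\lceil\varepsilon|Q|\rceil$ of the list. Any $q$ with $\sigma(X[i\leftarrow q])>\sigma(X)$ has $g(q)>g(x)$, so it precedes $x$. There are then at most $\varepsilon|Q|$ such points. A union bound over $i$ completes the proof. □

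**LEMMA 3.2.** *Let $Q\subset\mathbb R^d$ be finite, and let $f$ be a flat of dimension at most $j$. There is a score on $Q$ such that, whenever $q\in Q$ does not improve $X\in Q^{j+1}$,*
$$\operatorname{dist}(q,\operatorname{aff}X)\le(j+2)\operatorname{dist}(q,f).$$

**PROOF.** Enlarging $f$ only strengthens the claim, so assume that $\dim f=j$. Choose $\eta>0$ smaller than each of the finitely many positive values of $\operatorname{dist}(q,\operatorname{aff}X)/(j+2)-\operatorname{dist}(q,f)$, and put $w(p)=\operatorname{dist}(p,f)+\eta$. It then suffices to show that $\operatorname{dist}(q,\operatorname{aff}X)\le(j+2)w(q)$.

Project $Q$ onto $f$, and move the projections by at most $\eta$ into general position within $f$. This assigns to each $p\in Q$ a point $p'\in f$ with $\|p-p'\|\le w(p)$, so that any $j+1$ distinct points of $Q$ have affinely independent images. If the entries of $X$ are distinct, define
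$$\sigma(X)=\frac{\operatorname{vol}(x_0',\dots,x_j')}{w(x_0)\cdots w(x_j)}>0,$$
where $\operatorname{vol}$ is the $j$-dimensional volume of the simplex, equal to 1 when $j=0$. If $X$ has only $m\le j$ distinct entries, define $\sigma(X)=m-(j+1)<0$.

Suppose that $q$ does not improve $X$. We may assume that $q$ is not an entry of $X$, as otherwise its distance from $\operatorname{aff}X$ is zero. Then the entries of $X$ are distinct, since replacing a repeated entry by $q$ would raise the score.

Write $q'=\sum_i\lambda_ix_i'$ with $\sum_i\lambda_i=1$. Replacing the vertex $x_i'$ by $q'$ multiplies the volume of the simplex by $|\lambda_i|$. Thus, for every $i$,
$$|\lambda_i|\,\frac{w(x_i)}{w(q)}=\frac{\sigma(X[i\leftarrow q])}{\sigma(X)}\le1 .$$
The point $\sum_i\lambda_ix_i$ lies in $\operatorname{aff}X$, and
$$
\Big\|q-\sum_i\lambda_ix_i\Big\|=\Big\|(q-q')-\sum_i\lambda_i(x_i-x_i')\Big\|
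\le w(q)+\sum_i|\lambda_i|\,w(x_i)\le(j+2)\,w(q).\qquad\square
$$

Now fix $F^*$ and $c$ as in Theorem 2.2. The *bad* points of iteration $t$ are
$$B_t=\{q\in Q_t:\operatorname{dist}(q,F_t)>c\cdot\operatorname{dist}(q,F^*)\}.$$

**LEMMA 3.3.** *With probability at least $1-2^{-15}$, we have $|B_t|\le|Q_t|/4$ for all $t\le T$.*

**PROOF.** Condition on the iterations before $t$, which determine $Q_t$. For each $f\in F^*$, take the score on $Q_t$ given by Lemma 3.2, and let $X_f$ maximize it on $S_0\times\dots\times S_j$. Since $\operatorname{flat}(X_f)\in F_t$, a bad point whose nearest flat in $F^*$ is $f$ must improve $X_f$.

Apply Lemma 3.1 with $\varepsilon=1/(4K)$ to each of these at most $k$ scores. We get $|B_t|\le K\varepsilon|Q_t|=|Q_t|/4$, except with probability at most
$$Ke^{-s_t/(4K)}\le K\,2^{-8(2+\log K+\tau_t)}\le2^{-16-\tau_t}.$$
The lemma follows by a union bound, because $\sum_{t\le T}2^{-\tau_t}\le\sum_{t\le T}(2^{-t}+1/\log n)\le2$. □

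**PROOF OF THEOREM 2.2.** Assume the event of Lemma 3.3, and let $r\ge0$ be such that $D(r)$ is nonempty. The points of $Q_{T+1}$ lie on flats of $F$, so every point of $D(r)$ is discarded in some iteration. Let $t$ be the first iteration that discards such a point, and put
$$A=\{q\in Q_t:\operatorname{dist}(q,F_t)>cr\}.$$
Since $D(r)\subseteq Q_t$ and $F_t\subseteq F$, we have $D(r)\subseteq A$.

In particular, $A$ contains a point discarded in iteration $t$. It therefore also contains all $\lfloor|Q_t|/2\rfloor$ surviving points, which are at least as far from $F_t$. Hence $|A|\ge|Q_t|/2\ge2|B_t|$.

Each $q\in A\setminus B_t$ satisfies $c\cdot\operatorname{dist}(q,F^*)\ge\operatorname{dist}(q,F_t)>cr$, and so belongs to $D^*(r)$. We conclude that
$$|D(r)|\le|A|\le2|A\setminus B_t|\le2|D^*(r)|.\qquad\square$$

**Remark.** The same count yields the matching of [3, Theorem 2.2]. Let $P_{\rm bad}=\{p\in P:\operatorname{dist}(p,F)>c\cdot\operatorname{dist}(p,F^*)\}$. Since $P_{\rm bad}\cap Q_t\subseteq B_t$, whenever $D(r)$ is nonempty we have
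$$|D(r)\cap P_{\rm bad}|\le|A\cap B_t|\le|A\setminus B_t|\le|D^*(r)\setminus P_{\rm bad}|.$$
List $P_{\rm bad}$ as $b_1,b_2,\dots$ by decreasing distance from $F$, and $P\setminus P_{\rm bad}$ as $p_1,p_2,\dots$ by decreasing distance from $F^*$. Letting $r$ increase to $\operatorname{dist}(b_i,F)/c$ shows that $p_i$ exists and that $\operatorname{dist}(b_i,F)\le c\cdot\operatorname{dist}(p_i,F^*)$. The statement in [3] is the case $c=2^{j+1}$.
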